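\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L^p}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Last-Iterate Rates and Network Dependence for Distributed Optimization with Uncertain Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the modified subgradient-push algorithm for minimizing a sum of Lipschitz convex functions on $\real^d$ over i.i.d.\ random directed graphs. For stepsizes $t^{-\gamma}$ with $1/2<\gamma<1$, Rezaeinia and Gharesifard bound the expected error of a weighted time average by $O(t^{-(1-\gamma)})$, with a constant that can be doubly exponential in the number $n$ of nodes. We bound every moment of the error of the iterates themselves. Under the same hypotheses this error is $o(t^{-(1-\gamma)})$, and for polyhedral objectives it is $O(t^{-\gamma})$. For $\gamma=1/2$ it is $O(1/\sqrt t)$, with no logarithm, if the solution set is bounded; one extra scalar factor in the update gives this rate without boundedness. Our network constant is linear in the maximal hitting time of the mean communication matrix. With a constant silence threshold, this dependence is tight for every graph distribution, up to factors polynomial in $n$.
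\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ nodes wish to solve
\begin{equation}\label{eq:problem}
\text{minimize } F(z)=\sum_{i=1}^n f_i(z),\qquad z\in\real^d,
\end{equation}
where the convex function $f_i$ is available only to node $i$. In a wireless network, the links over which the nodes cooperate may be one-way and may fail at random. For this situation Rezaeinia, Gharesifard, Linder and Touri~\cite{RGLT} proposed a variant of subgradient-push in which a node stays silent while its weight is small. A convergence rate was given in~\cite{RG}.

That rate concerns a time average of the iterates, has an exponent below $1/2$, and involves a constant that is exponential in a power of the reciprocal probability of the rarest graph. The purpose of this paper is to improve all three features. We analyze the unaveraged iterates, reach the exponent $1/2$, and identify the parameter of the network that governs the error.

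\subsection{Mathematical Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Lp{X}=(\Ex|X|^p)^{1/p}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\subsubsection{Graph theory}
All graphs are directed, have node set $[n]$, and contain every self-loop. A \emph{cut} is a nonempty proper subset $S$ of $[n]$. Once a cut is fixed, $i\sim j$ means that $i$ and $j$ lie on the same side of it. A link $j\to i$ \emph{crosses} the cut if $i\not\sim j$.

\subsubsection{Stochastic matrices and stationary sequences}
The Dobrushin coefficient of a row-stochastic matrix $P$ is $\tau(P)=\frac12\max_{i,k}\sum_j|P_{ij}-P_{kj}|$. It satisfies $|P_{ij}-P_{kj}|\le\tau(P)\le1$ and $\tau(PQ)\le\tau(P)\tau(Q)$. We also use Wiener's maximal inequality~\cite[Section~1.6]{Krengel}: if $Y_1,Y_2,\dots$ is a nonnegative stationary sequence and $p>1$, then
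\begin{equation}\label{eq:wiener}
\Lp{\sup_{l\ge1}\frac1l\sum_{k=1}^lY_k}\le\frac p{p-1}\Lp{Y_1}.
\end{equation}

\subsection{Push-sum Algorithms and Earlier Rates}
In push-sum~\cite{KDG}, each node divides a value and a weight equally among its out-neighbors and estimates the network average by the ratio of what it receives. Nedi\'c and Olshevsky~\cite{NO} added subgradient steps and obtained the rate $O(\ln t/\sqrt t)$ on uniformly strongly connected graph sequences. They also asked how the constants depend on the graphs. Lin and Liu~\cite{LL} obtained $O(1/\sqrt t)$ in that setting. Dual averaging has been analyzed for doubly stochastic random matrices~\cite{DAW} and for packet-dropping links~\cite{Su}. These are rates for time averages. For random directed graphs the closest works are~\cite{RG} and its journal successor~\cite{RGL}. Both abstracts announce the order $1/\sqrt t$; our quantitative comparisons are with the theorem stated in~\cite{RG}, which is recalled below.

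The last iterate is delicate even for a single function. With stepsizes of order $t^{-1/2}$, its worst-case error in high dimension is of order $\ln t/\sqrt t$~\cite{SZ,HLPR}. The logarithm can be avoided by a schedule fitted to the horizon~\cite{ZG}, or by evaluating subgradients at running averages~\cite{NS}. Koren and Segal~\cite{KS} asked what happens in fixed dimension. A recent preprint~\cite{BCCP}, which we quote from memory, obtains the order $\min\{d,\ln T\}/\sqrt T$ for the centralized method with a constant stepsize. We claim no novelty for that case, and the counting argument in Lemma~\ref{lem:terminal} may overlap with theirs. Random networks add a difficulty: by time $t$ there are outages of length of order $\ln t$, so an estimate based on the largest disagreement between nodes would bring the logarithm back.

\section{Statement of the Problem}
As in~\cite{RG}, each $f_i:\real^d\to\real$ is convex and $L_i$-Lipschitz, and the solution set $Z^*$ of~\eqref{eq:problem} is nonempty. Let $F^*$ be the optimal value and let $L=\sum_iL_i>0$. The links available at time $t\ge0$ form a random graph $\bar G(t)$. In each round a node learns its out-degree, may broadcast to its out-neighbors, and evaluates one subgradient. Node $i$ then holds an estimate $z_i(t+1)$. Our objective is to bound
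\[
E(t)=\max_{i\in[n]}F(z_i(t+1))-F^*.
\]

\section{Modified Subgradient-Push Algorithm}
Let $\bar d_j(t)$ be the out-degree of $j$ in $\bar G(t)$. Set $\bar W_{ij}(t)=1/\bar d_j(t)$ if the link $j\to i$ is available, and $\bar W_{ij}(t)=0$ otherwise. Fix a threshold and stepsizes
\[
0<\theta\le\tfrac12,\qquad \alpha(t)=at^{-\gamma},\qquad a>0,\quad 0\le\gamma<1.
\]
Node $j$ starts from a deterministic $x_j(0)\in\real^d$ and from $y_j(0)=1$. It is \emph{active} at time $t$ if $y_j(t)\ge\theta$. An inactive node keeps its values and sends nothing. Thus column $j$ of the effective matrix $W(t)$ is column $j$ of $\bar W(t)$ if $j$ is active, and is the $j$th unit vector otherwise. The modified subgradient-push (MSP) algorithm is
\begin{equation}\label{eq:msp}
\begin{aligned}
w_i(t+1)&=\sum_jW_{ij}(t)x_j(t),& y_i(t+1)&=\sum_jW_{ij}(t)y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)},& x_i(t+1)&=w_i(t+1)-\alpha(t+1)g_i(t+1),
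\end{aligned}
\end{equation}
where $g_i(t+1)$ is any measurable choice of subgradient of $f_i$ at $z_i(t+1)$. The parameters in~\cite{RG} are $\theta=n^{-2n}$, $a=1$ and $\gamma>1/2$. The choice $\theta=1/2$ gives our best constants and requires no knowledge of $n$.

\subsection{The Anchored Algorithm}
The \emph{anchored} MSP algorithm uses $\gamma=1/2$, starts from $x_i(0)=0$, and replaces the last update in~\eqref{eq:msp} by
\begin{equation}\label{eq:anchored}
x_i(t+1)=\frac{t+1}{t+2}\bigl(w_i(t+1)-\alpha(t+1)g_i(t+1)\bigr).
\end{equation}
The factor plays the role of the vanishing regularizer in dual averaging~\cite{Nesterov}. The communication protocol is unchanged.

\section{Random Setting and Main Results}
We keep the network model of~\cite{RG}.

\begin{assumption}\label{as:graphs}
The graphs $\bar G(t)$ are independent and identically distributed, and the union of the graphs that have positive probability is strongly connected.
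\end{assumption}

Let $p_{\min}$ be the smallest positive probability of a graph, and define the weighted average $\tilde z_i(t)=\sum_{s=1}^t\alpha(s)z_i(s)/\sum_{s=1}^t\alpha(s)$. The earlier result, which our proofs do not use, can be summarized as follows.

\begin{theorem}[{\cite[Theorem~2]{RG}}]\label{thm:old}
Under Assumption~\ref{as:graphs}, with $\theta=n^{-2n}$, $a=1$ and $1/2<\gamma<1$, one has $\Ex F(\tilde z_i(t))-F^*=O(t^{-(1-\gamma)})$.
\end{theorem}

The constant given there contains the factor $dL^2n^{2n}/(1-\lambda)$, where
\begin{equation}\label{eq:oldconstant}
1/(1-\lambda)\ \ge\ n^{8n(n-1)/p_{\min}^{2n-2}}.
\end{equation}

To state our bounds, put $\Pi=\Ex\bar W(t)$. The \emph{mean chain} is the Markov chain that moves from $j$ to $i$ with probability $\Pi_{ij}$. It is irreducible by Assumption~\ref{as:graphs}. Let $H$ be the largest expected time that it needs to reach one node from another. With $\bar x(t)=\frac1n\sum_ix_i(t)$, define
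\begin{gather*}
R=\dist(\bar x(0),Z^*),\qquad U=L+\frac1a\sum_i\|x_i(0)-\bar x(0)\|,\qquad \ell(t)=\min\{d,\ln t\},\\
B=\lceil4H\rceil\Bigl\lceil\frac{n^4}\theta\ln\frac{4n^3}\theta\Bigr\rceil,\qquad K=\frac{nBLU}{(1-\gamma)\theta}.
\end{gather*}

\begin{definition}
The function $F$ has \emph{growth exponent} $\nu\in[0,1)$ if there are $D,\mu>0$ such that $\dist(z,Z^*)^2\le D(F(z)-F^*)^\nu$ whenever $F(z)-F^*\le\mu$. Here $0^0=1$.
\end{definition}

If $Z^*$ is bounded, then so are all sublevel sets, and $F$ has growth exponent $0$. By Hoffman's error bound, a polyhedral $F$ has every growth exponent $\nu<1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:graphs}, the MSP algorithm~\eqref{eq:msp} satisfies, for all $t\ge2$ and $p\ge1$,
\begin{equation}\label{eq:main}
\Lp{E(t)}\le\frac{nR^2+CpK\sum_{s=1}^t\alpha(s)^2}{t\alpha(t)}+CpK\,\ell(t)\,\alpha(t).
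\end{equation}
The first term alone bounds $\Lp{F(\tilde z_i(t))-F^*}$. Moreover:
\begin{enumerate}
\item If $\gamma>1/2$, then $t^{1-\gamma}E(t)\to0$ almost surely and in $L^p$ for every $p<\infty$.
\item If $\gamma>0$ and $F$ has growth exponent $\nu$, then for every $p<\infty$
\[
\Lp{E(t)}=O(t^{-r}),\qquad r=\min\Bigl\{\gamma,\frac{1-\gamma}{1-\nu}\Bigr\}.
\]
\item If $\gamma=1/2$ and $Z^*$ is bounded, then $\Lp{E(t)}=O(1/\sqrt t)$ for every $p<\infty$, and $E(t)=O(\ln t/\sqrt t)$ almost surely.
\end{enumerate}
\end{theorem}

The implied constants in (ii) and (iii) may depend on $F$. Anchoring gives an explicit bound for every objective, still without knowledge of the horizon.

\begin{theorem}\label{thm:anchored}
Under Assumption~\ref{as:graphs}, the anchored MSP algorithm satisfies, for all $t\ge2$ and $p\ge1$,
\[
\Lp{E(t)}\le C\Bigl(\frac{nR^2}a+paK\Bigr)\frac{\min\{d,\ln t\}}{\sqrt t}.
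\]
\end{theorem}

The next theorem shows that the factor $H$, the almost sure logarithm, and the factor $\ell(t)$ are each necessary for the MSP algorithm.

\begin{theorem}\label{thm:lower}
Consider~\eqref{eq:msp} with $x_i(0)=0$ and any admissible $\theta,a,\gamma$.
\begin{enumerate}
\item For every distribution satisfying Assumption~\ref{as:graphs}, there are $f_1,\dots,f_n$ on $\real$ with $L=5/2$ and $F(z)=|z|/2$ such that
\[
\limsup_{t\to\infty}\frac{\Ex E(t)}{\alpha(t)}\ge\frac1{8n}\Bigl\lfloor\frac{\theta H}{8n^3}\Bigr\rfloor.
\]
\item Suppose in addition that some cut is crossed by no available link with positive probability. Then there are functions with the same $L$ and $F$ for which $\limsup_tE(t)/(\alpha(t)\ln t)>0$ almost surely.
\item Let $\bar G(t)$ always be complete, and let $d\ge2$ and $T\ge25$. There are $2$-Lipschitz convex functions with $R=0$, and a choice of subgradients, for which
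\[
E(T)\ge\frac{3n}{32}\min\bigl\{\lfloor d/2\rfloor,\lfloor\log_5T\rfloor-1\bigr\}\,\alpha(T+1).
\]
\end{enumerate}
\end{theorem}

\paragraph{Dependence on time.}
For $\gamma>1/2$, the inequality $\ln t\le t^{2\gamma-1}/(2\gamma-1)$ turns~\eqref{eq:main} into
\[
\Lp{E(t)}\le\Bigl(\frac{nR^2}a+\frac{CpaK}{2\gamma-1}\Bigr)t^{-(1-\gamma)}.
\]
This is the rate of Theorem~\ref{thm:old}, now for the iterates and without the factor $d$. The faster rates in Theorem~\ref{thm:main} cannot hold for $\tilde z_i$. Indeed, take the complete graph, $f_i(z)=|z|$, $x_i(0)=a=1$, and the zero subgradient at the origin. Then $\tilde z_i(t)=1/\sum_{s\le t}\alpha(s)$. For example, with $\gamma=0.9$ and a polyhedral objective, the iterates have error $O(t^{-0.9})$, while the weighted average can have error of order $t^{-0.1}$.

\paragraph{Dependence on the network.}
Every positive entry of $\Pi$ is at least $p_{\min}/n$, so $H\le n(n/p_{\min})^{n-1}$. Even with $\theta=n^{-2n}$, the factor~\eqref{eq:oldconstant} is therefore replaced by $n^{O(n)}p_{\min}^{-(n-1)}$. With $\theta=1/2$ it is replaced by $O(Hn^5\ln n)$.

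For instance, let each direction of each edge of a connected undirected graph be available independently with probability $q\in(0,1)$. The mean chain then moves with probability at least $q/2$, and it moves to a uniformly chosen neighbor. Simple random walk has hitting times at most $n^3$, so $H\le2n^3/q$. Our constant is polynomial in $n$ here, whereas~\eqref{eq:oldconstant} is doubly exponential.

We do not determine the best power of $n$, nor whether $H$ and $\ell(t)$ must appear as a product. The remainder of the paper proves Theorems~\ref{thm:main}--\ref{thm:lower}.

\section{Convergence Rate Analysis}
Assumption~\ref{as:graphs} is in force throughout. Let $\F_t$ be generated by $\bar G(0),\dots,\bar G(t-1)$. The vector $y(t)$ is $\F_t$-measurable and does not depend on the functions $f_i$.

\subsection{Mixing under the Threshold Rule}
Put $\delta=\theta/n$. Since $W(t)$ is column-stochastic, $\sum_iy_i(t)=n$. Furthermore,
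\begin{equation}\label{eq:weights}
y_i(t)\ge\delta,\qquad W_{ii}(t)>0,\qquad W_{ij}(t)>0\ \Longrightarrow\ W_{ij}(t)y_j(t)\ge\delta.
\end{equation}
This follows by induction: an active node splits a weight of at least $\theta$ into at most $n$ equal parts and keeps one, and an inactive node keeps everything. The active nodes always hold total weight at least $n-n\theta\ge n/2$.

Say that a cut is \emph{crossed at time $t$} if $W_{ij}(t)>0$ for some $i\not\sim j$. The matrices $W(t)$ are dependent because of the threshold. Nevertheless, the mean chain controls the waiting time for a crossing.

\begin{lemma}\label{lem:cross}
Fix a cut and a time $s$, and let $\sigma\ge s$ be the first time at which the cut is crossed. Then $\Ex[\sigma-s+1\mid\F_s]\le2H$.
\end{lemma}

\begin{proof}
Let $h_j$ be the expected time for the mean chain started at $j$ to reach the other side of the cut. Then $0\le h_j\le H$ and $\sum_{i\sim j}\Pi_{ij}h_i=h_j-1$. Define $\Phi(t)=\mathbf 1\{\sigma\ge t\}\sum_jh_jy_j(t)$. On the $\F_t$-measurable event $\{\sigma\ge t\}$,
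\[
\Phi(t+1)\le\sum_jy_j(t)\sum_{i\sim j}W_{ij}(t)h_i.
\]
Indeed, equality holds if there is no crossing at time $t$, and otherwise the left side is zero. Given $\F_t$, the inner sum has mean $h_j-1$ if $j$ is active, and equals $h_j$ if not. Hence
\[
\Ex[\Phi(t+1)\mid\F_t]\le\Phi(t)-\tfrac n2\mathbf 1\{\sigma\ge t\}.
\]
Sum over $t\ge s$ and use $\Phi\ge0$ and $\Phi(s)\le nH$.
\end{proof}

The ratios in push-sum evolve by the row-stochastic matrices $P_{ij}(t)=W_{ij}(t)y_j(t)/y_i(t+1)$. For $s\le t$, write
\[
P(t:s)=P(t-1)\cdots P(s),\qquad \Lambda(s,t)=\tau(P(t:s)),
\]
with $P(s:s)=I$. We combine Lemma~\ref{lem:cross} with a weighted version of the variance argument of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT}.

\begin{lemma}\label{lem:block}
For every $s\ge0$, we have $\Pr(\Lambda(s,s+B)\le1/2\mid\F_s)\ge1/2$.
\end{lemma}

\begin{proof}
Fix $v\in\real^n$ and set $v(t)=P(t:s)v$. The weighted mean $\bar v=\frac1n\sum_iy_i(t)v_i(t)$ does not change with $t$. Let $V(t)=\sum_iy_i(t)(v_i(t)-\bar v)^2$. Decomposing the second moment in each row gives
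\begin{equation}\label{eq:variance}
V(t)-V(t+1)=\sum_{i,j}W_{ij}(t)y_j(t)\bigl(v_j(t)-v_i(t+1)\bigr)^2.
\end{equation}
Let $\omega=\max_iv_i(t)-\min_iv_i(t)$, so that $V(t)\le n\omega^2/4$. If $\omega>0$, sorting the entries yields an $\F_t$-measurable cut such that every value on one side exceeds every value on the other by at least $\omega/n$. Until the cut is crossed, each side averages only its own values, so this gap persists.

Suppose the first crossing uses the link $j\to i$. By~\eqref{eq:weights}, the terms $(i,j)$ and $(i,i)$ of~\eqref{eq:variance} at that time sum to at least
\[
\frac\delta2\Bigl(\frac\omega n\Bigr)^2\ge\frac{2\theta}{n^4}V(t).
\]
By Lemma~\ref{lem:cross} and Markov's inequality, the crossing occurs within $\lceil4H\rceil$ rounds with conditional probability at least $1/2$. As $V$ never increases,
\[
\Ex[V(t+\lceil4H\rceil)\mid\F_t]\le(1-\theta/n^4)V(t).
\]
Iteration gives $\Ex[V(s+B)\mid\F_s]\le\theta V(s)/(4n^3)$.

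Let $V_j$ be this quantity when $v$ is the $j$th unit vector. Then $V_j(s)\le y_j(s)$, so $\sum_jV_j(s)\le n$. Two entries in column $j$ of $P(s+B:s)$ differ by at most $(2V_j(s+B)/\delta)^{1/2}$. By Cauchy--Schwarz,
\[
\Lambda(s,s+B)^2\le\frac n{2\delta}\sum_jV_j(s+B).
\]
The conditional mean of the right side is at most $1/8$, and Markov's inequality finishes the proof.
\end{proof}

The disagreement between nodes will be measured by
\[
N(t)=1+\sum_{s=0}^t\Lambda(s,t+1),\qquad N^*(T)=\max_{0\le s\le T}\frac1{T-s+1}\sum_{t=s}^TN(t).
\]
Note that $1\le N(T)\le N^*(T)$. The maximum of $N(t)$ over $t\le T$ can grow with $T$, but the moments of the backward averages stay bounded.

\begin{lemma}\label{lem:maximal}
For all $T\ge0$ and $p\ge1$, we have $\Lp{N^*(T)}\le144pB$.
\end{lemma}

\begin{proof}
For $k\ge0$, call the block $I_k=[kB,(k+1)B)$ \emph{good} if $\Lambda(kB,(k+1)B)\le1/2$. Let $q_k\ge1/2$ be the probability of this event given $\F_{kB}$. Using auxiliary independent randomness, set $\chi_k=1$ with probability $1/(2q_k)$ if $I_k$ is good, and set $\chi_k=0$ in all other cases. The $\chi_k$ are independent fair bits. Add further independent fair bits for $k<0$, and define the stationary sequence
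\[
Y_k=\sum_{l\ge0}2^{-(\chi_{k-1}+\dots+\chi_{k-l})}\ge1.
\]
Minkowski's inequality gives $\Lp{Y_k}\le\sum_{l\ge0}(3/4)^{l/p}\le4p$.

If $t\in I_k$ and $s\in I_{k-l-1}$, then $\Lambda(s,t+1)\le2^{-(\chi_{k-1}+\dots+\chi_{k-l})}$. Therefore $N(t)\le1+B+BY_k\le3BY_k$.

Let $T\in I_J$ and $Y^*=\sup_{l\ge1}l^{-1}\sum_{k=J-l+1}^JY_k$. Suppose that $[s,T]$ meets $l$ blocks. If $l\le2$, each relevant $Y_k$ is at most $2Y^*$. If $l\ge3$, the interval contains at least $lB/3$ integers, and the sum of $N$ over it is at most $3B^2lY^*$. It follows that $N^*(T)\le9BY^*$. Applying~\eqref{eq:wiener} to the reversed sequence gives $\Lp{Y^*}\le8p$ for $p\ge2$, and hence $\Lp{Y^*}\le16p$ for all $p\ge1$.
\end{proof}

\subsection{The Perturbed Dynamics}
Following~\cite{NO,RG}, we treat the subgradient steps as perturbations of push-sum. Set
\[
\beta=\frac KB=\frac{LU}{(1-\gamma)\delta},\qquad \eta_t=\frac{\alpha(t+1)}n,\qquad \epsilon(t)=4\beta\alpha(t+1)N(t),
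\]
and write $\Delta(t)=F(\bar x(t))-F^*$ and $\rho(t)=\dist(\bar x(t),Z^*)$. The inequality $L^2\le\beta$ and Lemma~\ref{lem:maximal} give
\begin{equation}\label{eq:epsilon}
\eta_tL^2\le\beta\alpha(t+1),\qquad \Lp{\epsilon(t)}\le CpK\alpha(t+1).
\end{equation}

\begin{lemma}\label{lem:descent}
Let $\hat x(t)=\bar x(t)-\eta_t\sum_ig_i(t+1)$. For both algorithms, all $t\ge0$ and all $u\in\real^d$,
\begin{gather}
\Delta(t)\le E(t)\le\Delta(t)+\epsilon(t)/2,\label{eq:sandwich}\\
\|\hat x(t)-u\|^2\le\|\bar x(t)-u\|^2-2\eta_t\bigl(F(\bar x(t))-F(u)-\epsilon(t)\bigr).\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
Put $\xi_j(0)=x_j(0)-\bar x(0)$ and $\xi_j(s)=-\alpha(s)g_j(s)$ for $s\ge1$. Then $\sum_j\|\xi_j(s)\|\le2U\alpha(s+1)$ for every $s\ge0$. Unrolling~\eqref{eq:msp} yields
\[
z_i(t+1)=\bar x(0)+\sum_{s=0}^t\sum_jP_{ij}(t+1:s)\frac{\xi_j(s)}{y_j(s)}.
\]
For the anchored algorithm, the term with index $s$ has an additional factor $s/(t+1)\le1$. In both cases $\bar x(t)=\frac1n\sum_ky_k(t+1)z_k(t+1)$ is a convex combination of the estimates. Thus $e(t)=\max_i\|z_i(t+1)-\bar x(t)\|$ satisfies
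\[
e(t)\le\frac{2U}\delta\sum_{s=0}^t\Lambda(s,t+1)\alpha(s+1).
\]
The first factor in this sum is nondecreasing in $s$. The second is nonincreasing and has average at most $\alpha(t+1)/(1-\gamma)$. Chebyshev's sum inequality gives
\[
Le(t)\le2\beta\alpha(t+1)(N(t)-1).
\]
Convexity and the Lipschitz property of $F$ now imply~\eqref{eq:sandwich}. Next,
\[
\langle g_i(t+1),\bar x(t)-u\rangle\ge f_i(z_i(t+1))-f_i(u)-L_ie(t)\ge f_i(\bar x(t))-f_i(u)-2L_ie(t).
\]
Sum over $i$ and expand $\|\hat x(t)-u\|^2$. This proves~\eqref{eq:descent}, because $2Le(t)+\eta_tL^2/2\le\epsilon(t)$.
\end{proof}

\subsection{Convergence of the Last Iterate}
The next lemma is deterministic. Like the argument of~\cite{SZ}, it uses earlier iterates as comparison points. Its main hypothesis involves only intervals that end at the final time, which is why Lemma~\ref{lem:maximal} will suffice.

\begin{lemma}\label{lem:terminal}
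Let $m<T$, let $z^*,u_m,\dots,u_T\in\real^d$, let $M,\eta_m,\dots,\eta_{T-1}>0$, and put $A_s=\sum_{k=s}^{T-1}\eta_k$. Suppose that for $m\le s<T$ we have $F(u_{s+1})\le F(u_s)+M$ and
\begin{equation}\label{eq:suffix}
\|u_T-u\|^2\le\|u_s-u\|^2-2\sum_{k=s}^{T-1}\eta_k\bigl(F(u_k)-F(u)-M\bigr)
\end{equation}
for all $u\in\{z^*,u_m,\dots,u_T\}$. Then
\[
F(u_T)-F(z^*)\le\frac{\|u_m-z^*\|^2}{2A_m}+M\Bigl(8+7\min\Bigl\{d,\log_4\frac{A_m}{\eta_{T-1}}\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\varphi=\min_{m\le s\le T}F(u_s)$. Taking $s=m$ and $u=z^*$ in~\eqref{eq:suffix} gives
\[
\varphi-F(z^*)\le\frac{\|u_m-z^*\|^2}{2A_m}+M.
\]
It remains to show that $J=\lceil(F(u_T)-\varphi)/(7M)\rceil$ is at most $1+\min\{d,\log_4(A_m/\eta_{T-1})\}$. We may assume $J\ge2$.

For $0\le j<J$, let $s_j$ be the last index with $F(u_{s_j})\le\varphi+7Mj$. Then $s_j<T$, all later values of $F$ are larger, and the one-step bound gives $F(u_{s_j})>\varphi+7Mj-M$. In particular $F(u_{s_j})-F(u_{s_i})>6M$ for $i<j$.

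Put $v_j=u_{s_j}-u_T$. Apply~\eqref{eq:suffix} with $s=s_j$, first for $u=u_{s_j}$ and then for $u=u_{s_i}$ with $i<j$. This gives
\[
\|v_j\|^2\le2MA_{s_j},\qquad \|v_i\|^2\le\|v_j-v_i\|^2-10MA_{s_j}.
\]
Expanding the second inequality and using the first, we obtain
\begin{equation}\label{eq:obtuse}
\langle v_i,v_j\rangle\le-4MA_{s_j}<0\qquad(i<j).
\end{equation}
By Cauchy--Schwarz, $4MA_{s_j}\le2M(A_{s_i}A_{s_j})^{1/2}$, so $A_{s_i}\ge4A_{s_j}$. Hence $4^{J-1}\le A_m/\eta_{T-1}$.

Finally, suppose that $J\ge d+2$. A linear dependence among $v_0,\dots,v_d$ can be written as $w=\sum_{j\in I}c_jv_j=\sum_{j\in I'}c_jv_j$, with positive coefficients, disjoint index sets, and $I\ne\emptyset$. The inner product of the two expressions is nonpositive by~\eqref{eq:obtuse}, so $w=0$. But~\eqref{eq:obtuse} also gives $\langle w,v_{d+1}\rangle<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:pathwise}
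For each $T\ge2$ there is a random variable $\Xi(T)\ge0$, with $\Lp{\Xi(T)}\le Cp$ for all $p\ge1$, such that the MSP algorithm satisfies
\begin{equation}\label{eq:pathwise}
E(T)\le\frac{n\rho(\lfloor T/2\rfloor)^2}{T\alpha(T)}+K\ell(T)\alpha(T)\,\Xi(T).
\end{equation}
Moreover, $\Xi(T)=O(\ln T)$ almost surely.
\end{proposition}

\begin{proof}
Set $m=\lfloor T/2\rfloor$ and $M_0=16\beta\alpha(T)N^*(T-1)$. For $m\le k<T$ we have $\alpha(T)\le\alpha(k+1)\le2\alpha(T)$. Consequently, for $m\le s<T$,
\begin{equation}\label{eq:window}
\sum_{k=s}^{T-1}\eta_k\epsilon(k)\le M_0A_s,\qquad \eta_sL^2\le M_0,\qquad A_m\ge\frac{T\alpha(T)}{2n},\qquad \frac{A_m}{\eta_{T-1}}\le2T.
\end{equation}
For the MSP algorithm, $\bar x(k+1)=\hat x(k)$, so $F(\bar x(k+1))\le F(\bar x(k))+\eta_kL^2$. Summing~\eqref{eq:descent} shows that Lemma~\ref{lem:terminal} applies with $u_k=\bar x(k)$, $M=M_0$, and $z^*$ the projection of $\bar x(m)$ onto $Z^*$. Together with~\eqref{eq:sandwich}, it gives~\eqref{eq:pathwise} with
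\[
\Xi(T)=C\bigl(N^*(T-1)+N^*(T)\bigr)/B.
\]
The moment bound follows from Lemma~\ref{lem:maximal}. Markov's inequality with $p=2\ln T$ gives $\Pr(\Xi(T)>C\ln T)\le T^{-2}$, and the Borel--Cantelli lemma proves the last claim.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $u$ in~\eqref{eq:descent} to be the projection of $\bar x(s)$ onto $Z^*$ gives
\begin{equation}\label{eq:rho}
\rho(s+1)^2\le\rho(s)^2+2\eta_s(\epsilon(s)-\Delta(s)),
\end{equation}
and therefore
\begin{equation}\label{eq:rhosum}
\rho(t)^2+2\sum_{s<t}\eta_s\Delta(s)\le R^2+2\sum_{s<t}\eta_s\epsilon(s).
\end{equation}
Now~\eqref{eq:main} follows from~\eqref{eq:pathwise}, \eqref{eq:rhosum}, \eqref{eq:epsilon} and Minkowski's inequality. By convexity, \eqref{eq:sandwich} and~\eqref{eq:rhosum},
\[
F(\tilde z_i(t))-F^*\le\frac{nR^2+3\sum_{s<t}\alpha(s+1)\epsilon(s)}{2t\alpha(t)},
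\]
which proves the assertion about the weighted average.

(i) If $\gamma>1/2$, then $\sum_s\eta_s\epsilon(s)$ lies in every $L^p$ and so is finite almost surely. On that event, \eqref{eq:rho} shows that $\rho(s)$ converges, and~\eqref{eq:rhosum} gives $\liminf_s\Delta(s)=0$. Applying~\eqref{eq:descent} to a fixed minimizer shows that $\bar x(s)$ is bounded. Some subsequence therefore converges to a minimizer, and so $\rho(s)\to0$. By~\eqref{eq:rhosum} and dominated convergence, $\rho(s)^2\to0$ in every $L^p$ as well. Since $t^{1-\gamma}\alpha(t)\ln t\to0$, the claim follows from Proposition~\ref{prop:pathwise}.

(ii) We first bound $\sup_s\rho(s)$. Put $\zeta_s=2\eta_s\max\{\epsilon(s)-\mu,0\}$. If $\Delta(s)>\mu$, then~\eqref{eq:rho} gives $\rho(s+1)^2\le\rho(s)^2+\zeta_s$. Otherwise the growth condition gives $\rho(s+1)^2\le D\mu^\nu+2a\mu+\zeta_s$. Hence
\[
\sup_s\rho(s)^2\le R^2+D\mu^\nu+2a\mu+\sum_s\zeta_s.
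\]
Choose an integer $k>1/\gamma$. Then $\zeta_s\le2a\mu^{1-k}\epsilon(s)^k$, so $\Lp{\zeta_s}=O(s^{-k\gamma})$ is summable. Thus $Y=D+\mu^{-\nu}\sup_s\rho(s)^2$ lies in every $L^p$.

Whether or not $\Delta(s)\le\mu$, we have $\rho(s)^2\le Y\Delta(s)^\nu\le YE(s)^\nu$. By H\"older's inequality,
\[
\Lp{\rho(s)^2}\le\|Y\|_{L^{p/(1-\nu)}}\Lp{E(s)}^\nu.
\]
Proposition~\ref{prop:pathwise} then gives a constant $c$, independent of $t$, with
\[
\Lp{E(t)}\le c\Bigl(t^{-(1-\gamma)}\Lp{E(\lfloor t/2\rfloor)}^\nu+t^{-\gamma}\Bigr)\qquad(t\ge2).
\]
Let $Q(t)=\max_{1\le s\le t}s^r\Lp{E(s)}$, which is finite. Since $\lfloor s/2\rfloor\ge s/3$ for $s\ge2$, $r\le\gamma$ and $r(1-\nu)\le1-\gamma$, we obtain
\[
Q(t)\le\max\{Q(1),\,c(3Q(t)^\nu+1)\}.
\]
As $\nu<1$, the sequence $Q(t)$ is bounded.

(iii) The moment bound is (ii) with $\nu=0$. The proof of (ii) also shows that $\sup_s\rho(s)<\infty$ almost surely, so Proposition~\ref{prop:pathwise} gives the almost sure bound.
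\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}]
Fix $T\ge2$ and take $m$ and $M_0$ as in the proof of Proposition~\ref{prop:pathwise}, so that~\eqref{eq:window} holds. Let $z^*\in Z^*$ have norm $R$, and put
\[
M_1=M_0+\frac{nR^2}{a\sqrt T},\qquad D_1=\frac{a\sqrt T}nM_1=R^2+\frac{16\beta a^2}nN^*(T-1).
\]
Now $\bar x(k+1)=\frac{k+1}{k+2}\hat x(k)$, so convexity of the squared norm gives
\begin{equation}\label{eq:shrink}
(k+2)\|\bar x(k+1)-u\|^2\le(k+1)\|\hat x(k)-u\|^2+\|u\|^2.
\end{equation}
Take $u=z^*$, insert~\eqref{eq:descent}, and sum over $k<s$. Since $(k+1)\eta_k\epsilon(k)=4\beta a^2N(k)/n$, we get, for $m\le s\le T$,
\[
\|\bar x(s)-z^*\|^2\le R^2+\frac{8\beta a^2}{n(s+1)}\sum_{k<s}N(k)\le D_1.
\]
Every $u\in\{z^*,\bar x(m),\dots,\bar x(T)\}$ therefore has $\|u\|^2\le4D_1$.

For $m\le k<T$ we have $D_1/((k+1)\eta_k)\le2M_1$. With $\eta'_k=\frac{k+1}{k+2}\eta_k\in[\eta_k/2,\eta_k]$, inequalities~\eqref{eq:shrink} and~\eqref{eq:descent} give, for each such $u$,
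\[
\|\bar x(k+1)-u\|^2\le\|\bar x(k)-u\|^2-2\eta'_k\bigl(F(\bar x(k))-F(u)-\epsilon(k)-4M_1\bigr).
\]
By~\eqref{eq:window}, condition~\eqref{eq:suffix} holds with the weights $\eta'_k$ and $M=6M_1$. The one-step condition holds because
\[
F(\bar x(k+1))-F(\bar x(k))\le\eta_kL^2+\frac{2L\sqrt{D_1}}{k+1}\le2\eta_kL^2+\frac{D_1}{(k+1)^2\eta_k}\le4M_1.
\]
The sum $A'_m$ of the new weights satisfies $D_1/(2A'_m)\le2M_1$ and $A'_m/\eta'_{T-1}\le4T$. Lemma~\ref{lem:terminal} and~\eqref{eq:sandwich} yield $E(T)\le C\ell(T)M_1+\epsilon(T)/2$. Take $L^p$ norms and apply Lemma~\ref{lem:maximal}.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the instance used in (i) and (ii). Given a cut $S$, assign $z+|z|/2$ to one node of $S$, assign $-z$ to one node outside $S$, and assign zero to all other nodes. Let $X(t)=\sum_{i\notin S}w_i(t+1)$, so that $|X(t)|\le2nE(t)$. If the cut is not crossed at time $t+1$, then $X(t+1)=X(t)+\alpha(t+1)$. Hence, if it is not crossed at any of the times $t+1,\dots,t+l$,
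\begin{equation}\label{eq:outage}
E(t)+E(t+l)\ge\frac{l\,\alpha(t+l)}{2n}.
\end{equation}

(i) We find a cut that is rarely crossed. Let $\pi$ be the stationary distribution of the mean chain, and for a cut $S$ let $Q_S=\sum_{i\not\sim j}\Pi_{ij}\pi_j$. Choose a target node whose expected hitting times $h_j$ have maximum $H$. We have $h_j=0$ at the target and $h_j-\sum_i\Pi_{ij}h_i=1$ elsewhere. By stationarity,
\[
\frac12\sum_{i,j}\Pi_{ij}\pi_j(h_i-h_j)^2=\sum_j\pi_jh_j\Bigl(h_j-\sum_i\Pi_{ij}h_i\Bigr)=\sum_j\pi_jh_j\le H.
\]
Sort the $h_j$. The $n-1$ successive gaps sum to $H$, so their squares sum to at least $H^2/n$. Each gap defines a cut, and $(h_i-h_j)^2$ is at least the sum of the squared gaps between $i$ and $j$. One of these cuts therefore has $Q_S\le2n/H$.

Let $\upsilon_j(t)=\Ex[y_j(t)\mathbf 1\{y_j(t)\ge\theta\}]$. Independence gives $\Ex y(t+1)-\Ex y(t)=(\Pi-I)\upsilon(t)$. Since $y(t)$ is bounded, every limit point of the Ces\`aro averages of $\upsilon(t)$ is fixed by $\Pi$, and so equals $c\pi$ for some $0\le c\le n$. By~\eqref{eq:weights}, a crossing carries weight at least $\delta$. Its probability at time $t$ is thus at most $\delta^{-1}\sum_{i\not\sim j}\Pi_{ij}\upsilon_j(t)$, and
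\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(S\text{ is crossed at time }t)\le\frac{nQ_S}\delta\le\frac{2n^3}{\theta H}.
\]
Take $l=\lfloor\theta H/(8n^3)\rfloor$. By a union bound, for infinitely many $t$ the probability of a crossing at one of the times $t+1,\dots,t+l$ is at most $1/2$. For these $t$, \eqref{eq:outage} gives $\Ex E(t)+\Ex E(t+l)\ge l\alpha(t+l)/(4n)$. Since $\alpha(t+l)/\alpha(t)\to1$, claim (i) follows.

(ii) Use the given cut, and let $q_0>0$ be the probability that no available link crosses it. Choose $c>0$ with $q_0^c\ge2^{-1/2}$. For large $k$, place $\lfloor2^k/l_k\rfloor$ disjoint intervals of length $l_k=\lfloor ck\rfloor$ in $[2^k,2^{k+1})$. The probability that each of them contains a time with an available crossing link is at most $\exp(-2^{-k/2}\lfloor2^k/l_k\rfloor)$, which is summable in $k$. Almost surely, for every large $k$, one of the intervals is free of crossings. Apply~\eqref{eq:outage} to it.

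(iii) The construction is in the spirit of~\cite{HLPR}, but uses only two coordinates for each time scale. Give all nodes the same function $f$ and the same subgradients. Their common estimate satisfies $z(1)=0$ and $z(t+1)=z(t)-\alpha(t)g(t)$. Replacing $a$ by $\lambda a$ and $f$ by $\lambda f(\cdot/\lambda)$ scales the trajectory and its error by $\lambda$, so we may assume $\alpha(T+1)=1$.

Let $m=\min\{\lfloor d/2\rfloor,\lfloor\log_5T\rfloor-1\}$. Define phases $[t_k,t_{k+1})$, for $1\le k\le m$, by $t_{m+1}=T+1$ and $t_{k+1}-t_k=5^{m-k}$. Their total length is at most $T/20$, so $1\le\alpha(t)\le1.1$ on $[t_1,T+1]$. Put
\[
b(t)=\frac{\alpha(t)}2+\frac12\sum_{j\ge0}(-1)^j\bigl(\alpha(t+j)-\alpha(t+j+1)\bigr).
\]
Since $\alpha$ is convex and nonincreasing, the series converges to a nonnegative number. It follows that
\[
b(t)+b(t+1)=\alpha(t),\qquad b(t+1)\le\alpha(t)/2\le b(t).
\]
In particular $0.5\le b(t)\le0.55$ for $t_1<t\le T+1$.

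Let $\sigma_k$ be the sum of the stepsizes in phase $k$, so that $\sum_{j>k}\sigma_j\le\sigma_k/4$. Set $\psi_k=b(t_{k+1})-1/4\in[0.25,0.3]$ and $c_k=(\psi_k/(2\sigma_k))^{1/2}$. Name $2m$ of the coordinates $u_1,v_1,\dots,u_m,v_m$, and define
\[
\psi(u)=\max\Bigl\{\frac{|u|}2,|u|-\frac14\Bigr\},\qquad \phi_k=\sum_{j<k}c_jv_j+\psi(u_k)-c_kv_k,\qquad f=\max\{0,\phi_1,\dots,\phi_m\}.
\]
The function $f$ is convex and is minimized at the origin. It is $2$-Lipschitz because $\sum_kc_k^2<1$.

Use the zero subgradient before time $t_1$. In phase $k$, use the subgradient of $\phi_k$ whose $u_k$-component is $b(t+1)/\alpha(t)\in[0,1/2]$ at $t=t_k$, and is $\operatorname{sign}(u_k)$ afterwards. Along the resulting trajectory:
\begin{itemize}
\item for $t\le t_k$, we have $u_k=v_k=0$;
\item for $t_k<t\le t_{k+1}$, we have $|u_k|=b(t)$, $\psi(u_k)\ge\psi_k$ and $0\le c_kv_k\le\psi_k/2$, with $c_kv_k=\psi_k/2$ at $t=t_{k+1}$;
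\item for $t_{k+1}\le t\le T+1$, we have $\psi(u_k)=\psi_k$ and $c_kv_k\ge3\psi_k/8\ge3/32$.
\end{itemize}
To see that these are subgradients of $f$, we check that $f=\phi_k$ throughout phase $k$. The listed bounds give $\phi_k\ge0$. For $j>k$ they give $\phi_j-\phi_k=2c_kv_k-\psi(u_k)\le0$. For $j<k$,
\[
\phi_k-\phi_j=(2c_jv_j-\psi_j)+\sum_{j<i<k}c_iv_i+\bigl(\psi(u_k)-c_kv_k\bigr).
\]
If $j=k-1$ and $t=t_k$, all three terms vanish. Otherwise the first is at least $-\psi_j/4\ge-0.075$, the other two are nonnegative, and one of them is at least $3/32>0.075$. So $\phi_k\ge\phi_j$ in every case.

At time $T+1$ we have $f\ge\phi_m\ge3(m-1)/32+1/8\ge3m/32$. Since $F=nf$ and $F^*=0$, this proves (iii).
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice. Sharp dimension dependence for the last iterate of the subgradient method. Preprint, 2026.
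\bibitem{DAW} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Trans. Automat. Control}, 57:592--606, 2012.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Proc. COLT}, 2019.
\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{Proc. FOCS}, 2003.
\bibitem{KS} T.~Koren and S.~Segal. Open problem: tight convergence of SGD in constant dimension. In \emph{Proc. COLT}, 2020.
\bibitem{Krengel} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.
\bibitem{LL} Y.~Lin and J.~Liu. Subgradient-push is of the optimal convergence rate. arXiv:2203.16623, 2022.
\bibitem{NO} A.~Nedi\'c and A.~Olshevsky. Distributed optimization over time-varying directed graphs. \emph{IEEE Trans. Automat. Control}, 60:601--615, 2015.
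\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Trans. Automat. Control}, 54:2506--2517, 2009.
\bibitem{Nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.
\bibitem{NS} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 165:917--940, 2015.
\bibitem{RG} P.~Rezaeinia and B.~Gharesifard. Rate of convergence for distributed optimization with uncertain communications. arXiv:2003.10342, 2020.
\bibitem{RGL} P.~Rezaeinia, B.~Gharesifard, and T.~Linder. Distributed optimization with uncertain communications. \emph{IEEE Trans. Automat. Control}, 70:2746--2753, 2025.
\bibitem{RGLT} P.~Rezaeinia, B.~Gharesifard, T.~Linder, and B.~Touri. Distributed optimization on random graphs. In \emph{Proc. IFAC NecSys}, 2018.
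\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{Proc. ICML}, 2013.
\bibitem{Su} L.~Su. On the convergence rate of average consensus and distributed optimization over unreliable networks. arXiv:1606.08904, 2016.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
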